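\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Said}{\mathbf{Said}}
\newcommand{\Perm}{\mathbf{Perm}}
\newcommand{\issue}{\mathtt{issue}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Alice}{\mathit{Alice}}
\newcommand{\Bob}{\mathit{Bob}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gate}{\mathrm{Gate}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\cK}{\mathcal{K}}
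\newcommand{\cC}{\mathcal{C}}
\newcommand{\go}{\leadsto}

\title{The Power of a Single Negation in XrML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Weissman give XrML a semantics in which a $\Said$ condition counts
as false while it is itself being evaluated, and they propose adding negation
to the language. We determine what these two features can express together.
We view a fixed set of licenses as a policy that is applied to a database of
credentials, with variables ranging over the primitive principals and a finite
set of resources. Without negation, policies are monotone and can be evaluated
in polynomial time. We prove that with one negation, applied to a
variable-free condition, they express exactly the PSPACE properties of finite
structures. No order, inequality, or negative credential is needed. If every
grant has at most one premise other than credential checks, then $k\ge 1$ such
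negations express exactly the level $\Sigma^p_k$ of the polynomial hierarchy.
Answering queries over a given finite set of resources is EXPSPACE-complete.
For variable-free licenses without unions or negated conclusions, it takes
polynomial time with one negation and is PSPACE-complete with two. Finally,
for such licenses, the conditions whose value cannot be changed by giving
principals several keys are exactly those that the well-founded semantics
decides.
\end{abstract}

\noindent{\bf Keywords:} digital rights management, negation, loop checking,
descriptive complexity.

\section{Introduction}

XrML is a language for stating who may do what with digital content, and it is
the ancestor of the MPEG-21 Rights Expression Language. Its central construct
lets one principal rely on another: Amy can issue a license that admits Bob if
Alice says that he is a member. Such references can be circular, and Halpern
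and Weissman \cite{HW} observed that the algorithm in the XrML specification
may then run forever. Their corrected algorithm, and the formal semantics that
they give to match it, remember which $\Said$ conditions are under evaluation
and treat these conditions as false. We call this the \emph{loop check}. In
XrML as it stands the loop check loses nothing, since a justification that
passes through the same condition twice can be shortened.

Halpern and Weissman also argue that license writers need negation, for
instance to admit Bob unless Alice objects. They introduce a language
XrML$^\neg$, carry their semantics over to it, and prove that a small fragment
is NP-hard. Their reduction uses a negated conclusion and no negated $\Said$
condition, and we know of no later bounds for the language. This leaves a
basic question. \emph{What does the loop check compute once a $\Said$
condition can be negated?} A condition that is false because it is under
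evaluation now makes something else true. So the set of conditions under
evaluation, which was introduced to ensure termination, can be observed by the
licenses themselves.

We show that this has drastic consequences. Think of a fixed set of licenses
as a policy, whose input is a relational structure presented as a set of
unconditional licenses (credentials). Let variables range over the primitive
principals and a fixed finite set of resources. A policy without negation is
essentially a Datalog program. Our main theorem says that policies with
\emph{one} occurrence of $\neg$, in front of a \emph{variable-free} condition,
express exactly the properties of finite structures that can be decided in
polynomial space. Further negations add nothing. The situation is different
for linear policies, in which each grant has at most one premise other than
credential checks. There we prove that $k\ge1$ variable-free negations express
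exactly $\Sigma^p_k$. These results also give us the complexity of answering
queries. We then ask which answers are artifacts of the loop check. For
variable-free licenses without unions or negated conclusions, we show that the
value of a condition is unaffected by principals holding several keys if and
only if the well-founded semantics assigns it a truth value.

Much is known about other readings of negation in Datalog. The well-founded
semantics \cite{VRS} stays within polynomial time. Brave reasoning with stable
models expresses NP \cite{Schlipf}, and reaches $\Sigma^p_2$ if disjunction is
added \cite{EGM}. Higher-order predicates lead to exponential time and beyond
\cite{CKNR}. Well-founded Datalog has a normal form with one recursive rule
\cite{FKL}, but the negation in that rule has variables and the input may be
negated as well. The closest precedent for our results is Bonner's
hypothetical Datalog, in which a rule may add a fact to the database for the
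duration of a subproof. With stratified negation it expresses the generic
PSPACE queries on unordered databases \cite{Bonner90}, and with linear
recursion $k$ strata express $\Sigma^p_k$ \cite{Bonner89}. We borrow from
Bonner the idea of recording a guessed order along a branch of a derivation.
His language has explicit instructions for writing and reading facts, and a
stratum may contain any number of negations. XrML has no such instructions.
The work in our proofs lies in obtaining a readable memory, inequality, and
negative information about the input, all from one negated proposition.

Section~\ref{s:sem} recalls the language and restates its semantics in terms
of propositional programs. Section~\ref{s:expr} contains the results on
expressive power, and Section~\ref{s:comp} those on complexity. Principals
with several keys are the subject of Section~\ref{s:keys}.
Section~\ref{s:concl} discusses the consequences. Proofs are deferred to the
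appendix.

\section{Syntax and Semantics}\label{s:sem}

\subsection{The Language}

We follow \cite[Sections 2, 4.1, and 7]{HW}. A \emph{principal} is a union of
primitive principals, which we identify with the corresponding set. A
\emph{conclusion} is $\mathbf{Pr}(p)$, $\Perm(p,\issue,s)$, or the negation of
one of these, where $\mathbf{Pr}$ is a property, $p$ is a principal, and the
resource $s$ is a grant. A \emph{condition} is a conjunction whose conjuncts
have the form $\true$, $\Said(p,e)$, or $\neg\Said(p,e)$, where $e$ is a
conclusion. Variables may stand for principals and resources. A \emph{grant}
is an expression $\forall x_1\ldots\forall x_n(d\to e)$, where $d$ is a
condition and $e$ is a conclusion; we write $e$ for $\true\to e$. A
\emph{license} $(p,g)$ records that the primitive principal $p$ has issued the
closed grant $g$.

The semantics is relative to a finite set $L$ of licenses and a finite set $A$
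of closed resources. An \emph{instance} of a grant is obtained by dropping its
quantifiers and replacing their resource variables by members of $A$ and their
principal variables by primitive principals. (The grammar and the complexity
analysis of \cite{HW} let principal variables range over primitive principals,
whereas the translation of $\forall$ there uses all principals. We adopt the
first reading and treat the second in Corollary~\ref{c:groups}.)

Let $R_p$ be the set of grants issued in $L$ by members of $p$. Given a set
$S$ of closed $\Said$ conditions, grants and conditions are translated as
follows:
\begin{align*}
g^S &= \bigwedge\{d^S\Rightarrow e \mid d\to e\text{ is an instance of }g\},\\
\Said(p,e)^S &=
\begin{cases}
\false & \text{if }\Said(p,e)\in S,\\
\Val\bigl(\bigl(\bigwedge_{g\in R_p} g^{S\cup\{\Said(p,e)\}}\bigr)\Rightarrow e\bigr)
& \text{otherwise.}
\end{cases}
\end{align*}
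Here closed conclusions are read as ground literals, and $\Val(\varphi)$ says
that $\varphi$ is true in all acceptable models, that is, those in which
$\cup$ obeys the usual laws. We need only one fact about these models:
distinct closed unnegated conclusions can be given truth values independently.
The translation leaves $\true$ unchanged and commutes with $\land$ and $\neg$.
Halpern and Weissman apply their translation to negated conditions
\cite[Theorem 7.2]{HW} without displaying a clause for $\neg$; we take it to
be $(\neg d)^S=\neg(d^S)$.

A closed condition $d$ is \emph{true} if $d^\emptyset$ is true in all
acceptable models. A \emph{query} consists of a closed conclusion $e$, the
sets $L$ and $A$, a finite set $R$ of trusted grants, and a list of the
primitive principals. Its answer is ``yes'' if
\begin{equation}\label{e:query}
\Bigl(\bigwedge_{(p,g)\in L}\bigl(\Perm(p,\issue,g)\Rightarrow g^\emptyset\bigr)
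\land\bigwedge_{g\in R}g^\emptyset\Bigr)\Rightarrow e
\end{equation}
is true in all acceptable models. (We omit the parameter $E$ of \cite{HW},
which is empty for XrML queries.) Testing a condition $d$ is a special case:
take an unnegated $e$ and $R=\{d\to e\}$.

\subsection{Licenses as Programs}

A \emph{program} $\Pi$ consists of a finite set of atoms and a finite set of
rules $a\leftarrow\ell_1,\ldots,\ell_m$. The head $a$ is an atom, and each
$\ell_i$ in the body is an atom or a negated atom. A \emph{history} is a set
of atoms.

\begin{definition}\label{d:holds}
An atom $a$ \emph{holds under} a history $S$ if $a\notin S$ and there is a
rule with head $a$ all of whose unnegated body atoms hold under $S\cup\{a\}$
and all of whose negated body atoms fail under $S\cup\{a\}$. Otherwise $a$
\emph{fails under} $S$. When no history is mentioned, it is $\emptyset$.
\end{definition}

The recursion ends because the history grows. Without negation this is the
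algorithm \textbf{Holds2} of \cite{HW}, and an atom holds iff it belongs to
the least model. (See \cite{BAK} for loop checks in negation-free programs.)

We associate a program $\Pi_L$ with $L$ and $A$. Its atoms are the $\Said$
conditions that occur as conjuncts, negated or not, in instances of grants in
$L$ or in the conditions that we want to evaluate. The atom $\Said(p,e)$ heads
\begin{itemize}
\item a rule with body $d$, for each instance $d\to e$ of a grant in $R_p$;
\item a rule with body $d_1\land d_2$, for each two instances $d_1\to e'$ and
$d_2\to\neg e'$ of grants in $R_p$.
\end{itemize}
Rules of the second kind express that an inconsistent principal says
everything. They do not arise in any of our constructions.

\begin{lemma}\label{l:program}
For every atom $a$ and history $S$ of $\Pi_L$, the formula $a^S$ is true in
all acceptable models if $a$ holds under $S$, and false in all of them
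otherwise.
\end{lemma}

\begin{example}\label{x:chair}
Alice offers to chair a meeting unless Bob does, and Bob makes the symmetric
offer. Write $a$ for $\Said(\Alice,\mathbf{Chair}(\Alice))$ and $b$ for
$\Said(\Bob,\mathbf{Chair}(\Bob))$. The program has the rules
$a\leftarrow\neg b$ and $b\leftarrow\neg a$. Does Alice say that she will
chair? Since $b$ holds under $\{a\}$, the atom $a$ fails. By symmetry, so does
$b$. Thus the condition of Alice's grant is true, and yet she does not say its
conclusion.
\end{example}

More generally, the program with a rule $v\leftarrow\neg w$ for each edge
$(v,w)$ of a directed graph plays the game of Geography, which is
PSPACE-complete \cite{Schaefer,LS}. That program passes through a negation at
every move, so we might hope that licenses with few negations are well
behaved. We show next that they are not.

\section{Expressive Power}\label{s:expr}

Properties in XrML are unary, but tuples can be written as nested grants, as
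in the proof of \cite[Theorem 5.2]{HW}. Fix a primitive principal $\Reg$, the
registry. For a property $Q$, let
\[
\langle Q\rangle=Q(\Reg),\qquad
\langle Q;t_1,\ldots,t_m\rangle=\Perm(t_1,\issue,\langle Q;t_2,\ldots,t_m\rangle).
\]
Fix a finite relational vocabulary $\tau$, whose symbols we also use as
properties, and a further property $\Dom$. Let $D$ be a $\tau$-structure whose
universe $U$ is a finite nonempty set of primitive principals. Its
\emph{credentials} are the licenses $(\Reg,\langle\Dom;a\rangle)$ for
$a\in U$, and $(\Reg,\langle E;\bar a\rangle)$ for $E\in\tau$ and
$\bar a\in E^D$. The credentials list only what is true in $D$, and they do
not order $U$.

\begin{definition}
A \emph{policy} is a triple $(L,A,d)$, where $L$ is a finite set of licenses
not issued by $\Reg$, $A$ is a finite set of closed resources, and $d$ is a
closed $\Said$ condition. Let the universe $U$ of $D$ be disjoint from the
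principals of the policy, among which we count $\Reg$, and take these
principals and the members of $U$ to be the primitive principals. The policy
\emph{accepts} $D$ if $d$ is true when the credentials of $D$ are added to
$L$. It \emph{expresses} the class of structures that it accepts.
\end{definition}

Classes of structures are always closed under isomorphism, and their
complexity is that of their standard encodings. A \emph{credential check} is a
conjunct $\Said(\Reg,e)$. A grant is \emph{linear} if its condition has at
most one conjunct that is not a credential check; a policy is linear if all
the grants issued in it are. A policy or query \emph{has $k$ closed negations}
if the symbol $\neg$ occurs in it at most $k$ times, each time in front of a
variable-free $\Said$ condition. In particular, it has no negated conclusions.

A policy without negation expresses a polynomial-time class that is preserved
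when credentials are added. The following example shows what one closed
negation can do.

\begin{example}\label{x:ham}
Let $D$ be a directed graph with edge relation $E$. Abbreviate
$\Said(\Alice,e)$ as $\mathsf{S}\,e$, and suppose that Alice issues five
grants:
\[
\begin{array}{l}
\forall x\,(\mathsf{S}\,\mathbf{Tour}(x)\to\mathbf{Go}(\Alice)),\\
\forall x\forall y\,(\Said(\Reg,\langle E;x,y\rangle)\land
  \mathsf{S}\,\mathbf{Tour}(y)\to\mathbf{Tour}(x)),\\
\forall x\forall y\,(\Said(\Reg,\langle\Dom;x\rangle)\land
  \mathsf{S}\,\mathbf{End}(y)\to\mathbf{Tour}(x)),\\
\forall y\,(\neg\mathsf{S}\,\mathbf{Missed}(\Alice)\to\mathbf{End}(y)),\\
\forall x\,(\mathsf{S}\,\mathbf{Tour}(x)\to\mathbf{Missed}(\Alice)).
\end{array}
\]
Does Alice say $\mathbf{Go}(\Alice)$? To establish that she does, we must
follow a simple path in $D$, move to some $\mathbf{End}(y)$, and find that
$\mathsf{S}\,\mathbf{Missed}(\Alice)$ fails. If the path covers $D$, then this
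condition does fail, because every $\mathsf{S}\,\mathbf{Tour}(x)$ with
$x\in U$ is in the history. If the path omits $x$, then we can go on from
$\mathbf{Missed}(\Alice)$ to $\mathbf{Tour}(x)$ and then to
$\mathbf{End}(y')$ for some $y'\ne y$. The negation is now true by the loop
check, so $\mathsf{S}\,\mathbf{Missed}(\Alice)$ holds. Thus Alice says
$\mathbf{Go}(\Alice)$ iff $D$ has a Hamiltonian path.
\end{example}

Our main result is that one closed negation gives the full power of the
language.

\begin{theorem}\label{t:pspace}
For a class $\cK$ of finite $\tau$-structures, the following are equivalent:
\begin{itemize}
\item[(a)] $\cK$ is in PSPACE;
\item[(b)] $\cK$ is expressed by a policy;
\item[(c)] $\cK$ is expressed by a policy that has one closed negation,
mentions neither $\cup$ nor a resource variable, and issues only one grant
that is not linear.
\end{itemize}
\end{theorem}

Roughly speaking, the evaluation writes bits into the history by choosing
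which atoms to pass through. The single nonlinear grant forces it to consider
both values of some of the bits. It cannot read what it has written until it
reaches the negation, which starts an \emph{audit} like the search for a
missed vertex in Example~\ref{x:ham}. So the evaluation guesses everything
that it needs, including an order on $U$ and the complements of the input
relations. The audit verifies these guesses, and it also verifies that the
bits were chosen in the guessed order.

If we give up the nonlinear grant, then each negation is worth exactly one
level of the polynomial hierarchy.

\begin{theorem}\label{t:ph}
For every $k\ge1$, a class of finite $\tau$-structures is in $\Sigma^p_k$ iff
it is expressed by a linear policy that has $k$ closed negations.
\end{theorem}

In particular, linear policies with one closed negation express exactly NP.
Moreover, $k+1$ closed negations are more expressive than $k$ in linear
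policies iff $\Sigma^p_{k+1}\ne\Sigma^p_k$.

Theorem~\ref{t:pspace} also settles the other reading of principal variables,
and shows that the choice between the two readings matters.

\begin{corollary}\label{c:groups}
If principal variables range over all principals, then policies express
exactly the classes decidable in space $2^{O(n)}$, where $n$ is the size of
the universe. Again, one closed negation suffices.
\end{corollary}

\section{Complexity}\label{s:comp}

We now let the licenses be part of the input. Recall that a query includes the
finite set $A$. For this reason the undecidability result of
\cite[Theorem 5.1]{HW}, where the algorithm may consider infinitely many
resources, does not apply.

\begin{theorem}\label{t:comp}
\mbox{}
\begin{itemize}
\item[(a)] Answering queries in XrML$^\neg$ is EXPSPACE-complete. It is
EXPSPACE-hard for queries that have one closed negation and mention neither
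$\cup$ nor a resource variable.
\item[(b)] Answering variable-free queries is PSPACE-complete. It is
PSPACE-hard for those that have two closed negations and mention neither
$\cup$ nor $\Perm$.
\item[(c)] Variable-free queries that have one closed negation and do not
mention $\cup$ can be answered in polynomial time.
\end{itemize}
\end{theorem}

Part (c) explains the quantifier in the fourth grant of Example~\ref{x:ham}.
The negated condition has no variables, but the grant that contains it needs
two instances, one to start the audit and one to finish it.

\section{Principals with Several Keys}\label{s:keys}

In XrML a primitive principal is the holder of a cryptographic key, and one
person may hold several keys. Suppose that $L$ is variable-free and has no
unions or negated conclusions. Give each principal $p$ the keys
$p^1,\ldots,p^m$. Let every key of $p$ issue its own copy of each of $p$'s
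grants, in which the speaker of each conjunct is replaced by any one of that
speaker's keys. Intuitively, nobody has said anything new.

The effect on $\Pi_L$ is easy to describe. An \emph{$m$-fold cover} of a
program $\Pi$ has $m$ copies $a^1,\ldots,a^m$ of each atom $a$. For each rule
of $\Pi$ with head $a$ and each $i$, it has one rule with head $a^i$, whose
body is obtained by replacing each occurrence of an atom by one of its copies.
The ways of introducing $m$ keys give precisely the $m$-fold covers of
$\Pi_L$.

\begin{example}
In Example~\ref{x:chair}, let both of Alice's keys refer to Bob's first key,
and let both of Bob's keys refer to Alice's second key. The relevant rules are
$a^1\leftarrow\neg b^1$, $b^1\leftarrow\neg a^2$, and
$a^2\leftarrow\neg b^1$. Now $a^1$ holds. By acquiring a second key, Alice has
come to say that she will chair the meeting.
\end{example}

To say exactly when this happens, we recall the well-founded semantics in its
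alternating-fixpoint form \cite{VG}. For a set $I$ of atoms, the program
$\Pi^I$ is obtained by deleting the rules that negate a member of $I$ and then
deleting all remaining negated atoms. Let $\Gamma(I)$ be the least model of
$\Pi^I$. Put $T_0=\emptyset$, $N_i=\Gamma(T_i)$, and $T_{i+1}=\Gamma(N_i)$.
The sets $T_i$ increase to a limit $T$, and the sets $N_i$ decrease to a limit
$N\supseteq T$, with $N=\Gamma(T)$ and $T=\Gamma(N)$. The well-founded
semantics makes the atoms in $T$ true, those outside $N$ false, and the rest
undefined. Both sets can be computed in polynomial time.

\begin{theorem}\label{t:keys}
Let $\Pi$ be a program with $n$ atoms.
\begin{itemize}
\item[(a)] In every cover of $\Pi$, all copies of atoms in $T$ hold and all
copies of atoms outside $N$ fail.
\item[(b)] For every $I$ with $T\subseteq I\subseteq N$, there is an
$(n+2)$-fold cover of $\Pi$ in which $\{a\mid a^1\text{ holds}\}=I$.
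\item[(c)] For every $n\ge2$, there are $\Pi$ and $I$ as in (b) for which no
$m$-fold cover with $m<n$ has this property.
\end{itemize}
\end{theorem}

Thus the loop check extends the well-founded semantics, and everything that it
adds can be set arbitrarily by a choice of keys. Although it is
PSPACE-complete to evaluate a variable-free $\Said$ condition, we can decide
in polynomial time whether its value is independent of the keys and, if so,
find that value. The cover used for (b) arranges that only one side of the
argument can be stopped by a repetition. A similar asymmetry is built into the
dialogue games of Prakken and Sartor \cite{PS}.

\section{Concluding Remarks}\label{s:concl}

The loop check is harmless in XrML, but one negation turns it into a memory
that is sufficient for all of polynomial space. Halpern and Weissman ask for
tractable fragments of XrML$^\neg$. Our results show that, once licenses have
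variables, bounding the number of negations will not produce one unless
$\mathrm{P}=\mathrm{PSPACE}$, even if the policy is fixed. Our lower bounds
use circular licenses and deep recursion, so they complement the NP-hardness
result of \cite{HW}, which needs neither.

Theorem~\ref{t:keys} suggests a remedy. One can report an error on the
conditions that are undefined in the well-founded semantics; for the licenses
considered there, this discards exactly the answers that depend on the choice
of keys. Top-down procedures that use ancestor lists and respect this
semantics are known \cite{SYY}. A more restrictive option is to allow negation
only in queries, as SecPAL does \cite{BFG}.

Our arguments concern Definition~\ref{d:holds}, so they apply to any rule
evaluator that answers ``false'' on a repeated goal, complements answers at a
negation, and does not reuse answers across branches. We have not addressed
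what XrML$^\neg$ should mean when the set of resources is infinite.

\appendix
\section{Proofs}

We often argue by \emph{downward induction} on the history, assuming the claim
for all larger histories. We write $u\go v$ for the rule $u\leftarrow v$ and
think of it as an edge from $u$ to $v$. If there is a simple path
$u_0\go\cdots\go u_m$ that avoids $S$, and $u_m$ holds under
$S\cup\{u_0,\ldots,u_{m-1}\}$, then $u_0$ holds under $S$.

\begin{proof}[Proof of Lemma~\ref{l:program}]
We use downward induction on $S$. Let $a=\Said(p,e)$. The case $a\in S$ is
immediate, so let $a\notin S$ and $S'=S\cup\{a\}$. By the induction
hypothesis, the condition of each instance of a grant in $R_p$ has the same
value under $S'$ in all acceptable models, namely the value given by
Definition~\ref{d:holds}. So $\bigwedge_{g\in R_p}g^{S'}$ is equivalent in
these models to the conjunction of the conclusions of those instances whose
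conditions are satisfied under $S'$. Since the underlying atomic formulas are
independent, this conjunction implies $e$ iff it includes $e$ or a
complementary pair. These two cases correspond to the two kinds of rules for
$a$.
\end{proof}

We need four more lemmas. The first gives the upper bounds.

\begin{lemma}\label{l:upper}
(a) Whether $a$ holds under $S$ can be decided in space polynomial in the size
of $\Pi$. (b) Fix $j\ge0$. The problem is in $\Sigma^p_j$ if every body has at
most one literal and at most $j$ atoms outside $S\cup\{a\}$ occur negated.
\end{lemma}

\begin{proof}
For (a), the recursion has depth at most the number of atoms plus one. For
(b), $a$ holds under $S$ iff there is a simple path $a=u_0\go\cdots\go u_m$
avoiding $S$ such that $u_m$ heads either a rule with empty body or a rule
$u_m\leftarrow\neg z$, where $z$ fails under $S'=S\cup\{u_0,\ldots,u_m\}$. If
$j=0$, then $z$ is always in $S'$, and this is a reachability problem. If
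$j>0$, guess the path and the last rule. The only case left to check is a rule
$u_m\leftarrow\neg z$ with $z\notin S'$. Then at most $j-1$ negated atoms lie
outside $S'\cup\{z\}$, so by induction the check is in $\Pi^p_{j-1}$.
\end{proof}

Observe that the credential checks of a policy can be eliminated from its
program. Such an atom heads only rules with empty bodies, so it is never in
the history when an atom is evaluated, and it holds iff the credential is
present. We can therefore delete the rules with an unsuccessful check and
erase the successful checks.

The second lemma lets us forget the syntax of XrML. A \emph{scheme} is a rule
whose atoms have the form $Q(t_1,\ldots,t_m)$, where each $t_i$ is a variable
or one of the constants $0$ and $1$, together with a \emph{guard}. The guard
is a possibly empty conjunction of formulas $E(\bar x)$ with $E\in\tau$.
Variables may be repeated, but guards use neither negation nor inequality. In
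a structure $D$, a scheme generates the rules obtained by assigning elements
of $U$ to its variables so that the guard is true. A family $(\Pi_D)$ of
programs is \emph{uniform} if it is generated by a finite set of schemes.

\begin{lemma}\label{l:uniform}
Let $(\Pi_D)$ be uniform and let $s$ be an atom without arguments. There is a
policy without $\cup$ or resource variables, with one grant per scheme, that
accepts $D$ iff $s$ holds in $\Pi_D$. Schemes with at most one body literal
give linear grants. If $z$ has no arguments and the predicate $\End$ occurs
only in the atoms $\End(0)$ and $\End(1)$, then the two schemes
$\End(0)\leftarrow\neg z$ and $\End(1)\leftarrow\neg z$ can be represented by
a single linear grant with one closed negation.
\end{lemma}

\begin{proof}
Take $0$ and $1$ to be primitive principals, let $A=\emptyset$, and let Alice
issue all the grants. Represent $Q(\bar t\,)$ by
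$\Said(\Alice,\langle Q;\bar t\,\rangle)$ in a body and by
$\langle Q;\bar t\,\rangle$ in a head. Add a check
$\Said(\Reg,\langle E;\bar x\rangle)$ for each formula of the guard and a
check $\Said(\Reg,\langle\Dom;x\rangle)$ for each variable. The encoding of
atoms is injective, so eliminating the checks leaves $\Pi_D$. For the last
claim, use the grant
$\forall x(\neg\Said(\Alice,\langle z\rangle)\to\langle\End;x\rangle)$. Its
additional instances have conclusions to which no condition refers.
\end{proof}

The third lemma turns second-order sentences into clauses. Given $U$, a
relation symbol $Q$ gives rise to a propositional variable $Q(\bar a)$ for
each tuple $\bar a$ over $U$ of the right length. For each propositional
variable $x$ we introduce two atoms $[x{=}0]$ and $[x{=}1]$. A \emph{clause}
is a named set of atoms. A truth assignment \emph{satisfies} a clause if the
clause contains an atom $[x{=}b]$ such that $x$ has value $b$. A family
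$(\cC_D)$ of sets of clauses is \emph{uniform} if the names $C(\bar a)$ of the
clauses, and the pairs $(c,v)$ such that the atom $v$ belongs to the clause
$c$, are generated by finitely many patterns with guards, in the same way as
rules.

\begin{lemma}\label{l:clauses}
Let $\psi$ be an existential second-order sentence over a relational
vocabulary $\tau\cup\rho$. There are a finite set $\rho'$ of new relation
symbols and a uniform family $(\cC_D)$ of clauses over the variables for
$\rho\cup\rho'$ such that an interpretation of $\rho$ on $U$ makes $\psi$ true
in $D$ iff it extends to an assignment that satisfies $\cC_D$. Moreover,
$\cC_D$ contains the clause $\{[x{=}0],[x{=}1]\}$ for every variable $x$.
\end{lemma}

\begin{proof}
Put the quantified relations of $\psi$ into $\rho'$. Write the first-order
part in negation normal form, and add a symbol $W_\varphi$ for each subformula
$\varphi$. Assert $W_\varphi$ for the whole formula. For each subformula,
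assert that $W_\varphi$ implies the formula obtained from $\varphi$ by
replacing its immediate subformulas by their symbols (or implies $\varphi$
itself, if $\varphi$ is a literal). As $U$ is nonempty, these assertions can
be written as finitely many sentences
$\forall\bar x\exists\bar y(\ell_1\lor\cdots\lor\ell_m)$, where the $\ell_i$
are literals.

Next replace each symbol $E$ of $\tau$, and also equality, by a new symbol
$E^*$. Each sentence gives a clause for each value $\bar a$ of $\bar x$. It
consists of the atoms that represent the literals $\ell_i(\bar a,\bar b)$, for
all $i$ and $\bar b$. These clauses need no guards.

To force $E^*=E^D$, add two kinds of clauses. For every $\bar a\in E^D$ there
is a clause $\{[E^*(\bar a){=}1]\}$. For every $\bar a$ there is a clause that
contains $[E^*(\bar a){=}0]$, and that also contains $[E^*(\bar a){=}1]$ if
$\bar a\in E^D$. Both kinds use only the guard $E(\bar x)$; for equality, a
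repeated variable takes the place of the guard. Finally, add the clauses
$\{[x{=}0],[x{=}1]\}$.
\end{proof}

The fourth lemma describes the audit. Let $\Pi$ be a program, let $t$ be an
atom that heads no rule of $\Pi$, and let $\cC$ be a set of clauses whose
members are atoms of $\Pi$ other than $t$. We call these members \emph{cells}.
The program $\Pi[t,\cC]$ has the new atoms $z$, $\End(0)$, $\End(1)$,
$\Hit(c)$, $\Gate(c,v)$, and $\Link(c,v)$, for $c\in\cC$ and $v\in c$. It has
the rules of $\Pi$ and the following rules, where $(c,v)$ ranges over the
pairs with $v\in c\in\cC$, and $u$ ranges over $t$ and all $\Hit$ and $\Link$
atoms:
\[
\begin{array}{lll}
u\go\Gate(c,v), & u\go\End(0), & \\
\Gate(c,v)\go\Hit(c), & \Gate(c,v)\go\Link(c,v), & \\[3pt]
z\go\End(0), & z\go\Hit(c), & z\go\Link(c,v),\\
\Hit(c)\go\End(1), & \Link(c,v)\go v, & v\go\End(1),\\[3pt]
\End(0)\leftarrow\neg z, & \End(1)\leftarrow\neg z. &
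\end{array}
\]
If $(\Pi_D)$ and $(\cC_D)$ are uniform and $t$ has no arguments, then the
family $(\Pi_D[t,\cC_D])$ is uniform. Indeed, the atoms indexed by $(c,v)$ can
take the arguments of both $c$ and $v$, and each new rule is guarded by the
guards of the at most two clauses or pairs that it mentions.

A history $S$ is \emph{sealed} if it consists of atoms of $\Pi$ other than
$t$, and there is a set $B$ of atoms of $\Pi$, containing all the cells, such
that every rule of $\Pi$ with head in $B$ has an unnegated body atom in
$B\cup S\cup\{t\}$.

\begin{lemma}\label{l:audit}
In $\Pi[t,\cC]$,
\begin{itemize}
\item[(a)] $\End(1)$ fails under every history that contains neither $z$ nor
$\End(0)$;
\item[(b)] if $S$ is sealed, then $t$ holds under $S$ iff $S$ meets every
clause of $\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
Note first that
\begin{equation}\label{e:end}
\text{$\End(b)$ holds under every history that contains $z$ but not $\End(b)$.}
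\end{equation}
For (a), let $H$ be such a history. By (\ref{e:end}) and the edge
$z\go\End(0)$, the atom $z$ holds under $H\cup\{\End(1)\}$. So $\End(1)$ fails
under $H$.

For (b), suppose first that $S$ meets every clause, and choose
$v_c\in c\cap S$ for each $c$. Start at $t$ and visit all the gates in any
order. Leave $\Gate(c,v)$ through $\Hit(c)$ if $v=v_c$ and through
$\Link(c,v)$ otherwise. Finish at $\End(0)$. This is a simple path avoiding
$S$; let $H$ consist of $S$ and its atoms. The only successors of $z$ outside
$H$ are the atoms $\Link(c,v_c)$. Their successors are the gates, $\End(0)$,
and $v_c$, all of which are in $H$. So $z$ fails under $H$, and hence $t$
holds under $S$.

For the converse, let $B$ witness that $S$ is sealed. We claim that every atom
in $B$ fails under every history $H\supseteq S\cup\{t\}$ that contains neither
$z$ nor $\End(0)$. This follows by downward induction on $H$. Indeed, a rule
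whose head is in $B-H$ either has body $\End(1)$, which fails by (a), or is a
rule of $\Pi$ and has an unnegated body atom in $B\cup H$.

Now suppose that $t$ holds under $S$. Starting at $t$, repeatedly follow an
edge that witnesses that the current atom holds under the current history,
stopping if $\End(0)$ is reached. No edge leads to $z$. By (a) and the claim,
we never move to $\End(1)$ or to a cell. So we obtain a simple path from $t$
to $\End(0)$ whose inner atoms are $\Gate$, $\Hit$, and $\Link$ atoms.
Moreover, $z$ fails under the history $H$ that consists of $S$ and this path.

Let $c\in\cC$. The atom $\Hit(c)$ is on the path, since otherwise
$z\go\Hit(c)\go\End(1)$ and (\ref{e:end}) would show that $z$ holds under $H$.
Its predecessor on the path is $\Gate(c,v)$ for some $v\in c$. This gate
occurs only once, and it is the only possible predecessor of $\Link(c,v)$ on
the path. So $\Link(c,v)\notin H$. If $v$ were not in $S$, it would not be in
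$H$, and $z\go\Link(c,v)\go v\go\End(1)$ would show that $z$ holds under $H$.
Hence $v\in c\cap S$.
\end{proof}

By part (a), the new edges $v\go\End(1)$ can be ignored as long as the history
consists of atoms of $\Pi$. So an evaluation that starts in $\Pi$ proceeds as
in $\Pi$ until it reaches $t$.

We use one more construction. For a set $V$ of propositional variables and
atoms $s$ and $s'$, the \emph{block for $V$ from $s$ to $s'$} has the edges
\[
u\go\Var(x),\qquad u\go s',\qquad \Var(x)\go[x{=}0],\qquad \Var(x)\go[x{=}1],
\]
where $x$ ranges over $V$, and $u$ ranges over $s$ and the atoms $[y{=}b]$
with $y\in V$. A simple path through the block visits $\Var(x)$ at most once,
so it gives $x$ at most one value. Every assignment to $V$ arises from such a
path. If $V$ is the set of variables for a finite set of relation symbols,
then the block is uniform.

\begin{proof}[Proof of Theorem~\ref{t:pspace}]
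Clearly (c) implies (b). The program of a fixed policy can be constructed from
$D$ in polynomial time, so (b) implies (a) by Lemmas~\ref{l:program}
and~\ref{l:upper}(a). It remains to show that (a) implies (c).

We use two standard results. First, PSPACE equals alternating polynomial time
\cite{CKS}. So there are an $r\ge1$ and a polynomial-time class $\cK'$ of
structures $(D,<,X,Y)$, with $X,Y\subseteq U^r$, such that for every $D$ and
every linear order $<$ on $U$,
\begin{equation}\label{e:alt}
D\in\cK\quad\text{iff}\quad
\exists x_{\bar a_1}\forall y_{\bar a_1}\cdots
\exists x_{\bar a_q}\forall y_{\bar a_q}\;(D,<,X,Y)\in\cK'.
\end{equation}
Here $\bar a_1,\ldots,\bar a_q$ lists $U^r$ in lexicographic order, and
$x_{\bar a}$ and $y_{\bar a}$ are the propositional variables $X(\bar a)$ and
$Y(\bar a)$. (The order is used to encode $D$ as a string. We choose $r$ so
that there are enough quantifiers when $U$ has at least two elements. On
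one-element structures, $\cK'$ ignores $X$ and $Y$ and consults a table.)
Second, every class of finite structures in NP is defined by an existential
second-order sentence \cite{Fagin}. So there is such a sentence $\psi$ over
$\tau\cup\{<,X,Y,\Next\}$ saying that $<$ is a linear order, that $\Next$ is
the successor relation of the lexicographic order on $U^r$, and that
$(D,<,X,Y)\in\cK'$.

Apply Lemma~\ref{l:clauses} to $\psi$, with $\rho=\{<,X,Y,\Next\}$. Let
$\cC_D$ consist of the resulting clauses and, for all $\bar a,\bar c\in U^r$,
the clause
\begin{equation}\label{e:step}
\{\,[\Next(\bar a,\bar c){=}0],\ \Step(\bar a,\bar c)\,\},
\end{equation}
where $\Step$ is a new predicate. The program $\Pi_D$ has three parts. The
first is the block for the variables of $<$, from $s$ to $s_1$. The third is
the block for the variables of $\{\Next\}\cup\rho'$, from $s_2$ to $t$. The
second has the following rules, for all $\bar a,\bar c\in U^r$ and
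$b\in\{0,1\}$:
\[
\begin{array}{l}
s_1\go\Var(x_{\bar a})\go[x_{\bar a}{=}b]\go\Var(y_{\bar a}),\\
\Var(y_{\bar a})\leftarrow[y_{\bar a}{=}0],\,[y_{\bar a}{=}1],\\
{[y_{\bar a}{=}b]}\go\Step(\bar a,\bar c)\go\Var(x_{\bar c}),\qquad
[y_{\bar a}{=}b]\go s_2.
\end{array}
\]
We call the passage from $\Var(x_{\bar a})$ to $[y_{\bar a}{=}b]$
\emph{round $\bar a$}. The family $(\Pi_D[t,\cC_D])$ is uniform, only one of
its schemes has two body literals, and its only negations are those of the
audit. By Lemma~\ref{l:uniform}, it suffices to show that $s$ holds in
$\Pi_D[t,\cC_D]$ iff $D\in\cK$.

Every rule of $\Pi_D$ has an unnegated body atom. So every history of $\Pi_D$
that omits $t$ is sealed, as we can take $B$ to be the set of all atoms. By
Definition~\ref{d:holds} and Lemma~\ref{l:audit}, $s$ holds iff Prover has a
winning strategy in the following finite game. Play starts at $s$. At an atom
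other than $t$, Prover chooses a rule of $\Pi_D$ with that head, and Refuter
chooses an atom of its body as the next atom. Prover loses if an atom is
repeated. When $t$ is reached, she wins iff the set of visited atoms meets
every clause of $\cC_D$. Refuter's only real choices are the values of the
variables $y_{\bar a}$.

Suppose that $D\in\cK$. In the first block Prover writes a linear order. She
then plays the rounds in lexicographic order, following a strategy given by
(\ref{e:alt}). This ensures that $(D,<,X,Y)\in\cK'$. In the last block she
writes the successor relation and values for $\rho'$ that satisfy the clauses
from Lemma~\ref{l:clauses}. The clauses (\ref{e:step}) are met as well,
because she has visited $\Step(\bar a_i,\bar a_{i+1})$ for every $i<q$. So she
wins.

Conversely, fix a winning strategy, and consider any play that follows it.
Since $\Var(x)$ is the only predecessor of $[x{=}0]$ and $[x{=}1]$ in $\Pi_D$,
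the play gives each variable $x$ at most one value. Since it meets
$\{[x{=}0],[x{=}1]\}$, it gives $x$ exactly one value. In particular, every
round is played exactly once. The resulting assignment satisfies the clauses
from Lemma~\ref{l:clauses}, so it makes $\psi$ true. By (\ref{e:step}), the
play visits $\Step(\bar a_i,\bar a_{i+1})$ for every $i<q$. This atom can be
entered only from round $\bar a_i$ and leads only to round $\bar a_{i+1}$.
Hence the rounds are played in lexicographic order.

Refuter makes no choice in the first block, so the order $<$ is the same in
all plays that follow the strategy. Thus the strategy chooses $x_{\bar a_i}$
as a function of $y_{\bar a_1},\ldots,y_{\bar a_{i-1}}$, and it achieves
$(D,<,X,Y)\in\cK'$ whatever values Refuter chooses. By (\ref{e:alt}),
$D\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ph}]
Consider a linear policy with $k$ closed negations. After the credential
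checks are eliminated, every body in its program has at most one literal, and
at most $k$ atoms occur negated. So Lemma~\ref{l:upper}(b) gives the upper
bound.

Conversely, let $\cK\in\Sigma^p_k$. By Stockmeyer's extension of Fagin's
theorem \cite{Stockmeyer}, $\cK$ is defined by a second-order sentence with
$k$ alternating blocks of relation quantifiers, the first of them existential.
We write it as
$\exists\rho_1\neg\exists\rho_2\cdots\neg\exists\rho_k\,\varphi$, with
$\varphi$ first-order. Apply Lemma~\ref{l:clauses} to $\varphi$, with
$\rho=\rho_1\cup\cdots\cup\rho_k$, to obtain $\rho'$ and $\cC_D$. Let $V_i$ be
the set of variables for $\rho_i$ if $i<k$, and for $\rho_k\cup\rho'$ if
$i=k$. For $0\le i<k$, let $\Phi_i$ be the statement
\[
\exists V_{i+1}\,\neg\exists V_{i+2}\cdots\neg\exists V_k\;
(\cC_D\text{ is satisfied})
\]
about an assignment to $V_1\cup\cdots\cup V_i$. Then $D\in\cK$ iff $\Phi_0$.

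The program $\Pi_D$ contains the block for $V_k$ from $z_{k-1}$ to $t$. For
$1\le i<k$, it also contains the block for $V_i$ from $z_{i-1}$ to
$\End_i(0)$, and the rules
\[
z_i\go\End_i(0),\qquad z_i\go\Var(x)\go\End_i(1),\qquad
\End_i(b)\leftarrow\neg z_i,
\]
for $x\in V_i$ and $b\in\{0,1\}$. By Lemma~\ref{l:uniform}, the family
$(\Pi_D[t,\cC_D])$ yields a linear policy with $k$ closed negations, one for
each $\End_i$ and one for the audit. We show that $z_0$ holds iff $\Phi_0$.

For $0\le i<k$, call a history \emph{$i$-complete} if it is the union, over
$1\le j\le i$, of a simple path from $z_{j-1}$ to $\End_j(0)$ in block $j$
that visits $\Var(x)$ for all $x\in V_j$. Such a history determines an
assignment to $V_1\cup\cdots\cup V_i$. We claim that $z_i$ holds under an
$i$-complete history $S$ iff this assignment satisfies $\Phi_i$. The case
$i=0$ is what we want. The proof is by induction on $k-i$. Note that the edges
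from $z_i$ back into block $i$ lead to atoms of $S$, so they can be ignored.

Let $i=k-1$. Then $z_i$ holds under $S$ iff there is a simple path from $z_i$
to $t$ in block $k$ such that $t$ holds under $S'$, the union of $S$ and the
path without $t$. The history $S'$ is sealed. To see this, let $B$ consist of
all atoms $[x{=}b]$ and the atoms $\Var(x)$ with $x\in V_k$. The successors of
members of $B$ in block $k$ lie in $B\cup\{t\}$, and the successors of members
of $B$ in earlier blocks lie in $S$. By Lemma~\ref{l:audit}, $t$ holds under
$S'$ iff $S'$ meets every clause. This is the case iff the path assigns all of
$V_k$ and the combined assignment satisfies $\cC_D$. The claim follows.

Let $i<k-1$. Then $z_i$ holds under $S$ iff there is a simple path from $z_i$
through block $i+1$ to $\End_{i+1}(0)$ or $\End_{i+1}(1)$ such that $z_{i+1}$
fails under $S'$, the union of $S$ and the path. If the path ends at
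$\End_{i+1}(1)$, then $z_{i+1}\go\End_{i+1}(0)$ shows that $z_{i+1}$ holds
under $S'$. If it ends at $\End_{i+1}(0)$ but omits $\Var(x)$ for some
$x\in V_{i+1}$, then $z_{i+1}\go\Var(x)\go\End_{i+1}(1)$ shows the same. For
the remaining paths $S'$ is $(i+1)$-complete, and these paths realize all
assignments to $V_{i+1}$. By the induction hypothesis, $z_i$ holds under $S$
iff $\exists V_{i+1}\neg\Phi_{i+1}$, which is $\Phi_i$.
\end{proof}

For the next two proofs we use padding. Let $\cK$ be decidable in space
$2^{O(n)}$, and let $\Real$ be a new unary symbol. Let $\cK^+$ be the class of
$(\tau\cup\{\Real\})$-structures in which $\Real$ has $n\ge1$ elements, the
universe has at least $2^n$ elements, and the $\tau$-structure induced on
$\Real$ is in $\cK$. Then $\cK^+$ is in PSPACE, so the proof of
Theorem~\ref{t:pspace} gives a finite set of schemes for it.

\begin{proof}[Proof of Corollary~\ref{c:groups}]
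Under this reading the program of a fixed policy has size $2^{O(n)}$, and
Lemma~\ref{l:upper}(a) gives the upper bound. Conversely, turn the schemes for
$\cK^+$ into a policy as in Lemma~\ref{l:uniform}, but omit the checks on
$\Dom$, and then write $\Dom$ in place of $\Real$. Variables now range over
the set $P$ of all principals. There are more than $n$ primitive principals,
so $P$ has at least $2^n$ elements. The program obtained from $D$ is the one
that the schemes generate in the structure with universe $P$, with $\Real=U$,
and with the relations of $D$. That structure is in $\cK^+$ iff $D\in\cK$.
\end{proof}

The \emph{stage} of an atom in the least model of a negation-free program is
the step at which bottom-up evaluation first derives it. Every such atom heads
a rule whose body atoms have smaller stages.

\begin{proof}[Proof of Theorem~\ref{t:comp}]
The grants in a query have at most exponentially many instances, each of
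polynomial length, and only linearly many if there are no variables. By
Lemma~\ref{l:upper}(a), their conditions can be evaluated in space polynomial
in the total size of the instances. After this, (\ref{e:query}) is a
propositional formula, whose validity can be tested within the same bound.
This gives the upper bounds in (a) and (b).

For the lower bound in (a), let $\cK$ be an EXPSPACE-complete class that is
decidable in space $2^{O(n)}$; a suitably padded complete language, viewed as
a class of word structures, will do. Given $D$ with $n$ elements, let $D^+$
have universe $\{0,1\}^n$, with a copy of $D$ on $\Real$ and no other tuples
in its relations. Then $D^+\in\cK^+$ iff $D\in\cK$. In the schemes for
$\cK^+$, replace each variable by $n$ variables, multiplying the arities
accordingly. Over the universe $\{0,1\}$, with the tuples of $D^+$ written as
tuples of bits, the new schemes generate the program that the old ones
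generate in $D^+$. The new schemes and the credentials have polynomial size,
so Lemma~\ref{l:uniform} gives the required query in polynomial time.

For the lower bound in (b), let $\cK$ be PSPACE-complete. The program
$\Pi_D[t,\cC_D]$ from the proof of Theorem~\ref{t:pspace} can be written down
in polynomial time and contains two negations. Introduce a primitive principal
$p_a$ for each atom $a$, represent $a$ by $\Said(\Alice,\mathbf{Pr}(p_a))$,
and let Alice issue one grant for each rule.

For (c), at most one rule of $\Pi=\Pi_L$ contains a negation. If there is
none, it suffices to compute the least model. Otherwise, let $f$ be the head
of that rule, let $\Pi_0$ consist of the other rules, and let $M$ be the least
model of $\Pi_0$. By following rules of decreasing stage, we see that in every
program containing $\Pi_0$, each atom of $M$ holds under each history disjoint
from $M$. We claim that, under histories $S$ disjoint from $M$, the same atoms
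hold in $\Pi$ as in $\Pi^M$.

We use downward induction on $S$. Atoms of $M$ hold in both programs and atoms
of $S$ fail in both. For any other atom $a$, the history $S'=S\cup\{a\}$ is
disjoint from $M$, so unnegated body atoms have the same values in the two
programs. If a rule for $a$ contains $\neg z$, then $a=f\in S'$. The
evaluation of $z$ under $S'$ therefore uses only rules of $\Pi_0$, and $z$
holds under $S'$ iff $z\in M$. This is how $\Pi^M$ treats $\neg z$, and the
claim follows.

So the atoms that hold in $\Pi$ are those in the least model of $\Pi^M$, which
can be computed in polynomial time. Once the conditions have been evaluated,
(\ref{e:query}) is a propositional Horn entailment problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:keys}]
For (a), we assign ranks, ordered lexicographically. An atom $a\in T$ has rank
$(i,j)$, where $i$ is least such that $a\in T_i$ and $j$ is the stage of $a$
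in $\Pi^{N_{i-1}}$. An atom $a\notin N$ has rank $(i,\infty)$, where $i$ is
least such that $a\notin N_i$. The definition of $\Gamma$ gives two facts.
\begin{itemize}
\item[(i)] Each $a\in T$ heads a rule whose unnegated body atoms are in $T$,
whose negated atoms are outside $N$, and all of whose body atoms have smaller
rank than $a$.
\item[(ii)] Each rule with head $a\notin N$ has an unnegated body atom outside
$N$, or a negated atom in $T$, whose rank is at most that of $a$.
\end{itemize}
Fix a cover. Let $\hat a$ be a copy of a ranked atom $a$, and let $S$ be a
history such that every atom of $T$ with a copy in $S$ has larger rank than
$a$. We show by downward induction on $S$ that $\hat a$ holds under $S$ iff
$a\in T$. If $a\in T$, then $\hat a\notin S$. The induction hypothesis applies
under $S\cup\{\hat a\}$ to all body atoms in the copy of the rule from (i), so
$\hat a$ holds. If $a\notin N$ and $\hat a\in S$, then $\hat a$ fails. If
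$a\notin N$ and $\hat a\notin S$, then adding $\hat a$ to $S$ adds no copy of
an atom in $T$. The induction hypothesis applies to the body atom given by
(ii) in each rule for $\hat a$, so again $\hat a$ fails. Now take
$S=\emptyset$.

For (b), give each atom $a$ a copy $a^-$, a copy $a^*$, and a copy $a^c$ for
each atom $c$. Below, $\gamma$ ranges over $*$ and the atoms. The bodies are
chosen as follows.
\begin{itemize}
\item In the rules for $a^-$, an unnegated atom $b$ becomes $b^-$ and a
negated atom $b$ becomes $b^a$.
\item In the rules for $a^\gamma$, an unnegated atom $b$ becomes $b^\gamma$
and a negated atom $b$ becomes $b^-$.
\end{itemize}
Call a history $S$ \emph{good} if $a^c\in S$ implies $c^-\in S$, for all atoms
$a$ and $c$. Take stages in $\Pi^T$, whose least model is $N$. We prove two
claims about good histories $S$ by simultaneous downward induction.
\begin{itemize}
\item[(iii)] If $a\notin T$, then $a^-$ fails under $S$.
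\item[(iv)] Suppose that $a\in N$, that $\gamma=*$ or $\gamma^-\in S$, and
that every $b$ with $b^\gamma\in S$ is in $N$ and has a larger stage than $a$.
Then $a^\gamma$ holds under $S$.
\end{itemize}
For (iii), we may assume that $a^-\notin S$. Since $S$ is good, it contains no
atom $b^a$. The history $S'=S\cup\{a^-\}$ is good. Since $a\notin\Gamma(N)$,
each rule for $a$ has an unnegated body atom $b\notin T$ or a negated atom
$b\in N$. In the first case $b^-$ fails under $S'$ by (iii). In the second
case $b^a$ holds under $S'$ by (iv). So $a^-$ fails under $S$.

For (iv), the hypothesis implies that $a^\gamma\notin S$ and that
$S'=S\cup\{a^\gamma\}$ is good. Since $a\in\Gamma(T)$, there is a rule for $a$
whose unnegated body atoms are in $N$ and have smaller stages, and whose
negated atoms are outside $T$. The copies of the former hold under $S'$ by
(iv), and the copies of the latter fail by (iii). So $a^\gamma$ holds under
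$S$.

Taking $S=\emptyset$, we find that $a^*$ holds for $a\in N$ and that $a^-$
fails for $a\notin T$. Number the $n+2$ copies of $a$ so that $a^1$ is $a^*$
if $a\in I$ and $a^-$ otherwise.

For (c), take the rules $u\leftarrow\neg b_1,\ldots,\neg b_{n-1}$ and
$b_i\leftarrow\neg u$, for $1\le i<n$. Then $T$ is empty and $N$ contains all
the atoms, so we can take $I=\{u\}$. Fix an $m$-fold cover with $m<n$. We
claim that, for $0\le j\le m$, every copy of $u$ fails under every history $S$
that consists of $j$ copies of $u$ and one copy of each of
$b_1,\ldots,b_j$. This is clear for $j=m$. Assume it for $j+1\le m$, and let
$\hat u\notin S$ be a copy of $u$. Its only rule negates a copy $\hat b$ of
$b_{j+1}$. The rule for $\hat b$ negates a copy of $u$, which fails under
$S\cup\{\hat u,\hat b\}$ by assumption. So $\hat b$ holds under
$S\cup\{\hat u\}$, and $\hat u$ fails under $S$. The case $j=0$ shows that no
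copy of $u$ holds.
\end{proof}

\end{document}
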